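# The price of false discovery rate control in variable selection under pervasive correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knockoff-assisted variable selection loses its power when the least squares estimates share a pervasive factor. We determine how much of this loss is forced by finite-sample control of the false discovery rate. The benchmark is the Bayes oracle, which knows the distribution of the coefficients and controls the error rate only on average over it. Starting from the two independent estimators of Sarkar and Tang (2022), we construct a method that controls the false discovery rate for every full-rank design with $n\ge d+3$. If the nonzero coefficients have a continuous distribution, the method asymptotically matches the oracle, up to an arbitrarily small change in the noise level. This requires bounded average variance inflation but no weak-dependence condition. Ties among the nonzero coefficients are the only obstruction. For factor designs we find the exact limit of the best attainable power, with or without ties.

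## 1 Introduction

Consider the linear model
$$Y=X\beta+\epsilon,\qquad \epsilon\sim\mathcal N_n(0,\tau^2I_n),\tag{1.1}$$
where $X\in\mathbb R^{n\times d}$ is fixed, $\Sigma=X'X$ is invertible, and $\beta$ and $\tau$ are unknown. Let $\hat\beta\sim\mathcal N_d(\beta,\tau^2\Sigma^{-1})$ be the least squares estimate, and $\hat\tau^2$ the residual mean square on $\nu=n-d$ degrees of freedom. For a selected set $R\subseteq\{1,\dots,d\}$, put
$$V(R)=\#\{j\in R:\beta_j=0\},\qquad T(R)=|R|-V(R),\qquad \mathrm{FDP}(R)=V(R)/|R|,$$
with $0/0=0$. The false discovery rate (FDR) is $\mathbb E(\mathrm{FDP})$. We call a method *valid* if its FDR is at most a given $\alpha\in(0,1)$ at every parameter value.

The method of Benjamini and Hochberg (1995) is valid under positive regression dependence (Benjamini and Yekutieli, 2001), but can fail for correlated two-sided tests (Dobriban, 2026; Lei, 2026). Corrections include conditional calibration (Fithian and Lei, 2022) and shifted $p$-values (Ghosh and Sarkar, 2025).

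Sarkar and Tang (2022) took another route. They observed that the knockoffs of Barber and Candès (2015), built from a diagonal matrix $0\prec D\prec2\Sigma$, supply two independent estimators
$$\hat\beta_1\sim\mathcal N_d\{\beta,2\tau^2(2\Sigma-D)^{-1}\},\qquad \hat\beta_2\sim\mathcal N_d(\beta,2\tau^2D^{-1}).\tag{1.2}$$
They screen with the first and test with the second. They also suggested that this idea could handle an arbitrary known covariance, as an alternative to conditional calibration and to the factor approach of Fan, Han and Gu (2012).

The hard case is a *pervasive factor*, meaning an eigenvalue of $\Sigma^{-1}$ of order $d$. When many treatments are compared with one control, $\Sigma^{-1}=\sigma^2I+11'$. Every admissible diagonal $D$ then has $\operatorname{tr}D\le 2\cdot1'\Sigma1<2$, so the total information in $\hat\beta_2$ stays bounded as $d$ grows. Li and Fithian (2021) showed that every fixed-design knockoff filter is asymptotically powerless here.

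What power can a valid method have under such correlation? An upper bound comes from the Bayes oracle (Sun and Cai, 2007; Heller and Rosset, 2021). Ahn, Lin and Mei (2023) proposed valid methods conjectured to be nearly optimal for isotropic Gaussian covariates, which have no pervasive factor. Factor adjustment relies on sparsity or negative controls to separate the factor from the effects (Fan, Han and Gu, 2012; Wang et al., 2017), so its guarantees do not cover all $\beta$. Roquain and Verzelen (2022) found the sparsity needed to learn an unknown null distribution, and Ghosh and Chakrabarti (2026) studied Bayes risk in sparse one-factor models. To our knowledge, the best power of a valid method under a pervasive factor has not been determined.

We show that the answer depends on ties. A shift along a factor is hard to detect, and it can turn a group of equal nonzero effects into nulls. A valid method must guard against this. However, a shift in $o(d)$ fixed directions can cancel only $o(d)$ effects drawn from a continuous distribution. Theorems 1 and 2 turn this observation into a valid method with oracle power. Theorem 3 gives the exact price of ties in factor designs. Proofs are in the Supplementary Material.

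## 2 Proposed methods

Validity always refers to fixed, arbitrary $\beta$. To measure power, we draw the $\beta_j$ independently from a fixed distribution $G$ with a finite fourth moment, and set
$$\mathrm{Pow}_d(\tau)=\mathbb E\{T(R)\}/d.$$
Dividing by $\pi_1=1-G(\{0\})$ gives the usual average power.

Let $\Pi_d^*(\tau)$ be the supremum of this quantity over all randomized methods that may use $G$ and $\tau$ and satisfy $\mathbb E(\mathrm{FDP})\le\alpha$, where the expectation includes $\beta$. No valid method has power above $\Pi_d^*(\tau)$. We measure ties by
$$\theta(G)=\max_{x\ne0}G(\{x\}).$$

### 2.1 Case I: arbitrary designs

We drop the requirement that $D$ be diagonal and take $D=2\Sigma/(1+a^2)$ in (1.2), with $a\ge1$ large. Then $\hat\beta_1$ retains almost all the information and is used to propose sets. The noisy $\hat\beta_2$ is used only to count the nulls in them.

Let $s_j^2=(\Sigma^{-1})_{jj}$. Let $\Gamma$ be the correlation matrix of $\hat\beta$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Choose $r$ to minimize $r\lambda_r$ over $\lceil d^{0.9}\rceil\le r\le\lceil d^{0.95}\rceil$. Summing $\lambda_i\ge r\lambda_r/i$ over this range and using $\operatorname{tr}\Gamma=d$ gives, for every design,
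$$r\lambda_r=O(d/\log d).\tag{2.1}$$

Let $\mathcal F$ be the span of the first $r$ eigenvectors. Let $\Gamma_0$ be $\Gamma$ with its first $r$ eigenvalues replaced by zero, and put $v_j=(\Gamma_0)_{jj}\le1$. Define
$$K_j(x)=\int_{-1}^1(1-|u|)\exp(v_ja^4u^2/2)\cos(a^2ux)\,du .$$
Each $K_j$ is Lipschitz with constant $\Lambda=a^2\exp(a^4/2)$. For a nonrandom integer $N\ge1$, define $\gamma>0$ and $\alpha'$ by
$$\gamma^2=\Lambda\left[\left\{\frac{2\lambda_r\log(2N)}d\right\}^{1/2}+\left(\frac2{\nu-2}\right)^{1/2}\right],\qquad \alpha'=\alpha-\gamma-a^{-2}.$$

*Method 1.* Propose and count. If $\alpha'\le0$, select nothing. Otherwise proceed as follows.

- **Step 1.** Draw $\omega\sim\mathcal N_d(0,I)$ and form
$$\hat\beta_1=\hat\beta+a^{-1}\hat\tau\Sigma^{-1/2}\omega,\qquad \hat\beta_2=\hat\beta-a\hat\tau\Sigma^{-1/2}\omega .$$
- **Step 2.** Using only $\hat\beta_1$, $\hat\tau$ and $X$, form a list $\mathcal L$ of at most $N$ candidate sets.
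- **Step 3.** With $W_j=\hat\beta_{2j}/\{\hat\tau s_j(1+a^2)^{1/2}\}$, compute for each candidate
$$\hat V(R)=\max_{f\in\mathcal F,\ \|f\|\le a\sqrt d}\ \Big\{\sum_{j\in R}K_j(W_j-f_j)\Big\}_+ .$$
- **Step 4.** Keep the candidates of size at least $\gamma d$, and add the empty set. Find a probability vector $w$ on these sets that maximizes $\sum_Rw_R\{|R|-\hat V(R)\}$ subject to $\sum_Rw_R\hat V(R)/|R|\le\alpha'$. Select a set drawn from $w$.

**Theorem 1.** *For every full-rank design with $n\ge d+3$, every $a\ge1$ and every rule for forming $\mathcal L$, Method 1 has FDR at most $\alpha$ under (1.1), for all $\beta$ and $\tau$.*

For power we use the following *standard list*, which needs neither $G$ nor $\tau$. Put $h=d^{-0.6}$. Let $\mathcal P$ consist of the distributions supported on zero and the odd multiples of $h$ in $[-2d^{1/4},2d^{1/4}]$, with probabilities that are multiples of $d^{-3}$. Write $[x]$ for coordinatewise rounding down to a multiple of $d^{-2}$.

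For each $g\in\mathcal P$ and each multiple $t$ of $h$ in $(0,d]$, rank the variables in increasing order of the local false discovery rates
$$\mathbb P\big(\beta_j^\circ=0\ \big|\ [\Sigma^{1/2}\beta^\circ+t\xi]=z\big),\tag{2.2}$$
where $\beta^\circ\sim g^{\otimes d}$ and $\xi\sim\mathcal N_d(0,I)$ are independent. Break ties by index. Do this at every point
$$z=[\Sigma^{1/2}(\hat\beta_1+u)]+\tilde u,\tag{2.3}$$
where $u\in(h\mathbb Z)^d$ and $\tilde u\in(d^{-2}\mathbb Z)^d$ each have at most $d^{0.6}$ nonzero entries, all in $[-d,d]$. The standard list consists of the initial segments of all these rankings. Counting the choices gives $\log N=O(d^{0.85}\log d)$.

**Theorem 2.** *Fix $G$, $\tau$ and $\alpha$, and let $d\to\infty$ along any sequence of designs with*
$$\operatorname{tr}\Sigma+\operatorname{tr}\Sigma^{-1}=O(d),\qquad n-d\to\infty.\tag{2.4}$$
*Run Method 1 with the standard list, $a\to\infty$ and $a^4=o\{\log\log\min(d,\nu)\}$. Then, for every $\eta>0$,*
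$$\limsup_{d\to\infty}\big[\Pi_d^*\{(1+\eta)\tau\}-\mathrm{Pow}_d(\tau)\big]\le3\{\theta(G)/\alpha\}^{1/2}.$$
*In particular, the bound is zero when the nonzero effects have a continuous distribution.*

*Remark 1.* (i) For columns of unit length, the trace condition says that the average variance inflation factor is bounded. It allows any number of pervasive factors and requires no spectral gap.

(ii) Suppose $\theta(G)=0$. No valid competitor, even one tailored to $G$, is asymptotically more powerful once its noise is increased by an arbitrarily small percentage.

(iii) The factor $1+\eta$ disappears on averaging over the noise level. Since $\Pi_d^*$ is nonincreasing with values in $[0,1]$, the integral of $\Pi_d^*(\tau)-\Pi_d^*\{(1+\eta)\tau\}$ against $d\tau/\tau$ is at most $\log(1+\eta)$. Hence, when $\theta(G)=0$, Fatou's lemma gives
$$\int_{\tau_1}^{\tau_2}\big|\Pi_d^*(\tau)-\mathrm{Pow}_d(\tau)\big|\,d\tau\to0\qquad(0<\tau_1<\tau_2<\infty).$$

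(iv) Several ingredients are borrowed. Step 1 is also the Gaussian randomization of Tian and Taylor (2018) and Leiner et al. (2025). The kernel $K_j$ follows Jin's (2008) estimator of the null proportion. The split of $\Gamma$ follows Fan, Han and Gu (2012), and maximizing over a confidence set follows Berger and Boos (1994). Nie and Wu (2023) showed that optimal FDR control can require randomization, as in Step 4. Luo, Fithian and Lei (2024) give a different estimate of the FDR of an arbitrary selection rule. The new point is that the factor need not be estimated. Maximizing over it gives validity for all $\beta$, and asymptotically costs nothing in the absence of ties.

### 2.2 Case II: factor designs, with ties allowed

Let $\tau=1$ be known and $\Sigma^{-1}=\sigma^2I+BB'$ with $\sigma>0$, so that
$$\hat\beta_j=\beta_j+b_j'F+\sigma\varepsilon_j,\tag{2.5}$$
where $F\sim\mathcal N_q(0,I)$ and $\varepsilon\sim\mathcal N_d(0,I)$ are independent. The number $q$ is fixed. The known rows $b_j$ of $B$ are drawn independently from a distribution $H$ with bounded support and nonsingular second moment matrix $\Omega$. Let $\Pi_d^{\rm val}$ be the supremum of the power, averaged over $B$, among methods valid for every $B$ and $\beta$.

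To describe its limit, take independent $b\sim H$, $m\sim G$ and $\varepsilon_0\sim\mathcal N(0,1)$, and put $x=m+\sigma\varepsilon_0$. A *policy* is a measurable function $\psi(u,f,b,x)\in[0,1]$, with $u\in[0,1]$ and $f\in\mathbb R^q$. It defines a measure
$$Q_{u,f}(A)=\mathbb E\big[\psi(u,f,b,x)\,\mathbb 1\{(b,m)\in A\}\big],$$
whose total mass we denote by $|Q_{u,f}|$. With $U$ uniform on $[0,1]$ and independent of $F$, define
$$\Pi^{\rm val}=\sup_\psi\left\{\mathbb E\,Q_{U,F}(m\ne0):\quad \mathbb E\,\frac{Q_{U,F-c}(m=b'c)}{|Q_{U,F-c}|}\le\alpha\ \text{ for all }c\in\mathbb R^q\right\}.\tag{2.6}$$

The next method takes as inputs a continuous policy $\psi$, a constant $\kappa>0$, tolerances $\delta_d\to0$ and an integer $d_0$.

*Method 2.* Factor-adjusted selection.

- **Step 1.** Compute $\hat F=\Omega^{-1}d^{-1}\sum_jb_j(\hat\beta_j-\mathbb Em)$ and $\hat x_j=\hat\beta_j-b_j'\hat F$.
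- **Step 2.** Select nothing if $d<d_0$, or if the bounded Lipschitz distance between the empirical law of $(b_j,\hat x_j)$ and the law of $(b,x)$ exceeds $\delta_d$.
- **Step 3.** Otherwise draw $U$ and mark each $j$ independently with probability $\psi(U,\hat F,b_j,\hat x_j)$. Select the marked set if its size is at least $\kappa d$, and nothing otherwise.

**Theorem 3.** *For all $G$, $H$, $\sigma$ and $\alpha$ as above, $\Pi_d^{\rm val}\to\Pi^{\rm val}$. With suitable inputs, Method 2 is valid for every $d$, and the lower limit of its power is arbitrarily close to $\Pi^{\rm val}$.*

*Remark 2.* (i) The constraint at $c=0$ is the one faced by the oracle. Each other constraint comes from the competing explanation $(\beta-Bc,F+c)$ of the same data. Under that explanation, the variables with $\beta_j=b_j'c$ are null.

(ii) Suppose $\mathbb P(m=b'c\ne0)=0$ for every $c$. Then the constraints at $c\ne0$ do not affect the value. Indeed, given a policy feasible at $c=0$, replace its argument $f$ by a standard normal vector generated from $u$, and use $Q(m=b'c)\le Q(m=0)$. In factor designs, a price therefore requires both tied effects and loadings that put mass on an affine hyperplane.

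## 3 An example: comparisons with a control

Take $q=1$ and $b_j=1$. Suppose $G$ has mass $\theta>\alpha$ at some $m_0\ne0$. Since $|Q|\le1$, the constraint at $c=m_0$ implies that $Q_{U,f}(m=m_0)/\theta$ is a test of level $\alpha/\theta$ for the hypothesis $f\sim\mathcal N(-m_0,1)$. The Neyman–Pearson lemma gives
$$\Pi^{\rm val}\le\pi_1-\theta\big[1-\Phi\{\Phi^{-1}(\alpha/\theta)+|m_0|\}\big]\qquad\text{for every }\sigma>0.\tag{3.1}$$

The oracle can instead select the $j$ with $|\hat x_j|>\sigma^{1/2}$. At any fixed $\tau$, letting $d\to\infty$ and then $\sigma\to0$ sends the FDR of this rule to zero and its power to $\pi_1$. Together with Theorem 2, this proves the following.

**Corollary 1.** *The following are equivalent.*

1. *$G$ has no atom other than possibly zero.*
2. *For all $\alpha$, $\tau$ and designs satisfying (2.4), some valid method has $\liminf_d[\mathrm{Pow}_d(\tau)-\Pi_d^*\{(1+\eta)\tau\}]\ge0$ for every $\eta>0$.*

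For instance, let $\alpha=0.05$, let $\sigma$ be small, and let 20% of the treatments have an effect. If these effects all equal 1, then by (3.1) no valid method asymptotically finds more than 63% of them, although the oracle finds nearly all. If they are uniform on $[0.99,1.01]$, Method 1 asymptotically finds nearly all. Fixed-design knockoff filters find a vanishing fraction in both cases (Li and Fithian, 2021).

## 4 Concluding Remarks

Under (2.4), strong correlation alone does not make finite-sample FDR control asymptotically costly. The two estimators of Sarkar and Tang (2022) suffice to attain oracle power once $D$ need not be diagonal. The remaining cost comes from tied effects, and (2.6) quantifies it for factor designs.

These results identify what is attainable, but they do not yet give a practical method. The standard list is far too large to compute, and the margins in Method 1 vanish extremely slowly. The example also shows that convergence to oracle power cannot be uniform over $G$. Method 2 uses $G$, although its validity does not require $G$ to be correct. We have not treated $\pi_1\to0$, or found the exact price of ties outside (2.5).

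## Supplementary Material

We use three standard facts (Boucheron, Lugosi and Massart, 2013, Chapters 2, 5 and 7).

- **(F1)** A centred $L$-Lipschitz function of a standard normal vector is sub-Gaussian with variance proxy $L^2$. A centred sum of $d$ independent $[0,1]$-valued variables is sub-Gaussian with proxy $d/4$.
- **(F2)** The largest absolute value among $J$ centred sub-Gaussian variables with proxy $L^2$ has mean at most $L\{2\log(2J)\}^{1/2}$.
- **(F3)** Under a product measure on $d$ coordinates, the probability of lying at Hamming distance at least $t$ from a set $A$ is at most $\exp\{-t^2/(2d)\}/\mathbb P(A)$. This is the blowing-up lemma.

### S1 Proof of Theorem 1

Put $\mu_j=\beta_j/\{\hat\tau s_j(1+a^2)^{1/2}\}$.

**Lemma S1.** *We can write $W=\mu+f^*+e+\Delta$, where $e\sim\mathcal N_d(0,\Gamma_0)$ is independent of $(\beta,\hat\tau,\hat\beta_1)$, $f^*\in\mathcal F$, and*
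$$\mathbb P(\|f^*\|>a\sqrt d)\le a^{-2},\qquad \mathbb E|\Delta_j|\le\{2/(\nu-2)\}^{1/2}.$$

*Proof.* Write $\hat\beta=\beta+\tau\Sigma^{-1/2}\xi$, $\rho=\hat\tau/\tau$ and $M=\operatorname{diag}(s_j^{-1})\Sigma^{-1/2}$. Then $MM'=\Gamma$ and
$$\hat\beta_1=\beta+\tau\Sigma^{-1/2}(\xi+\rho\omega/a),\qquad W=\mu+M\frac{\xi/\rho-a\omega}{(1+a^2)^{1/2}}.$$

Given $(\beta,\hat\tau)$, the vector $\zeta=(\rho\xi-a\omega)/(\rho^2+a^2)^{1/2}$ is standard normal and uncorrelated with $\xi+\rho\omega/a$. It is therefore independent of $(\beta,\hat\tau,\hat\beta_1)$. Let $f^*$ and $e$ be the projections of $M\zeta$ on $\mathcal F$ and $\mathcal F^\perp$. Since $\mathbb E\|f^*\|^2\le d$, Markov's inequality gives the first bound.

Put $\Delta=W-\mu-M\zeta$. Given $\hat\tau$, each $\Delta_j$ is centred normal with standard deviation
$$\left\|\frac{(1/\rho,-a)}{(1+a^2)^{1/2}}-\frac{(\rho,-a)}{(\rho^2+a^2)^{1/2}}\right\|\le\Big|\frac1\rho-1\Big|+\Big|\arctan\frac\rho a-\arctan\frac1a\Big|\le\Big|\rho-\frac1\rho\Big|.$$
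Finally, $\mathbb E(\rho-1/\rho)^2=\nu/(\nu-2)-1=2/(\nu-2)$. ∎

Let
$$k(x)=\int_{-1}^1(1-|u|)\cos(ux)\,du=\left\{\frac{\sin(x/2)}{x/2}\right\}^2 .$$
Then $k(0)=1$ and $0\le k(x)\le\min(1,4/x^2)$. The normal characteristic function gives $\mathbb EK_j(x+e_j)=k(a^2x)$ for every $x$. For $f\in\mathbb R^d$ define
$$S(R,f)=\sum_{j\in R}\big[K_j(\mu_j+f_j+e_j)-k\{a^2(\mu_j+f_j)\}\big].$$

Conditioning on $(\beta,\hat\tau,\hat\beta_1)$ fixes $\mu$ and $\mathcal L$. Each $S(R,f)$ is then a centred $\Lambda(d\lambda_r)^{1/2}$-Lipschitz function of a standard normal vector. By (F1) and (F2), for any nonrandom finite set $\mathcal C$,
$$\mathbb E\max_{R\in\mathcal L,\,f\in\mathcal C}|S(R,f)|\le\Lambda\{2d\lambda_r\log(2N|\mathcal C|)\}^{1/2}.\tag{S1}$$
Thus $\mathcal E=\max_{R\in\mathcal L}|S(R,0)|+\Lambda\sum_j|\Delta_j|$ has mean at most $\gamma^2d$.

When $\|f^*\|\le a\sqrt d$, we may take $f=f^*$ in Step 3. For every $R\in\mathcal L$ this gives
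$$\hat V(R)\ge\sum_{j\in R}k(a^2\mu_j)-\mathcal E\ge V(R)-\mathcal E.\tag{S2}$$
Every nonempty set in Step 4 has size at least $\gamma d$. Hence, when $\alpha'>0$,
$$\sum_Rw_R\,\mathrm{FDP}(R)\le\alpha'+\frac{\mathcal E}{\gamma d}+\mathbb 1(\|f^*\|>a\sqrt d).$$
Taking expectations gives $\mathrm{FDR}\le\alpha'+\gamma+a^{-2}=\alpha$. ∎

### S2 Proof of Theorem 2

Write $\theta=\theta(G)$, $\tau'=(1+\eta)\tau$ and $\Pi^*=\Pi_d^*(\tau')$. The choice of $a$ gives $\Lambda=\{\log\min(d,\nu)\}^{o(1)}$. Since $\log N=o(r)$, equation (2.1) shows that $\gamma\to0$ and $\alpha'\to\alpha$.

The first lemma bounds the cost of maximizing over the factor.

**Lemma S2.** $\max_{R\in\mathcal L}\{\hat V(R)-V(R)\}\le\theta d+o_P(d)$.

*Proof.* Let $\mathcal C$ be a net of mesh $\sqrt d/\Lambda^2$ for the ball of radius $2a\sqrt d$ in $\mathcal F$. We can take $|\mathcal C|\le(1+4a\Lambda^2)^r$, so $\log|\mathcal C|=O(ra^4)$.

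With probability tending to one, $f^*-f$ lies in this ball for every $f$ allowed in Step 3. Replacing $f^*-f$ by a nearest net point changes the sum in Step 3 by at most $d/\Lambda=o(d)$. Removing $\Delta$ changes it by at most $\Lambda\sum_j|\Delta_j|=o_P(d)$. By (2.1), the right side of (S1) is
$$O\{\Lambda a^2d/(\log d)^{1/2}\}=o(d).$$
Since $0\le k\le1$, it follows that, uniformly over $R\in\mathcal L$,
$$\hat V(R)\le V(R)+\max_{f\in\mathcal C}\sum_{j=1}^d\mathbb 1(\beta_j\ne0)\,k\{a^2(\mu_j+f_j)\}+o_P(d).\tag{S3}$$

Condition on $\hat\tau$, which is independent of $\beta$. For each $f$, the summands in (S3) are independent and lie in $[0,1]$. As $\log|\mathcal C|=o(d)$, (F1) and (F2) show that the sums are uniformly within $o_P(d)$ of their conditional means.

To bound these means, put $c_G(l)=\sup_xG([x,x+l]\setminus\{0\})$, which decreases to $\theta$ as $l\downarrow0$. A summand is at most $4/a$ unless $a^2|\mu_j+f_j|\le a^{1/2}$. That event confines $\beta_j$ to an interval of length at most $3\hat\tau s_ja^{-1/2}$. By (2.4), all but $o(d)$ indices have $s_j\le a^{1/4}$. So every conditional mean is at most
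$$d\{c_G(3\hat\tau a^{-1/4})+4/a+o(1)\}=\theta d+o_P(d).\qquad∎$$

The oracle may spend its error budget unevenly across data sets, whereas Step 4 must meet its constraint on each one. The next lemma handles this by showing that the list matches the oracle's *average* performance with probability tending to one. For fixed $\kappa\in(0,1)$, let $\mathcal L_\kappa$ consist of the empty set and the members of $\mathcal L$ of size at least $\kappa d$.

**Lemma S3.** *For each fixed $\ell\ge0$,*
$$\max_{R\in\mathcal L_\kappa}\{T(R)/d-\ell\,\mathrm{FDP}(R)\}\ge\Pi^*-\kappa-\ell\alpha-o_P(1).$$

*Proof.* Call the quantity in braces the payoff, and put $p=\Pi^*-\kappa-\ell\alpha$. The payoff depends on $\beta$ only through its support.

*Reduction to a grid prior.* Leave zero coefficients unchanged. Round each nonzero coefficient, independently and without bias, to a neighbouring odd multiple of $h$. This preserves the support. The rounding error $e^\circ$ satisfies
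$$\mathbb E\|\Sigma^{1/2}e^\circ\|^2\le h^2\operatorname{tr}\Sigma\to0.$$
Since $d\,\mathbb P(|\beta_j|>d^{1/4})\to0$, the law of a rounded coefficient is within $o(1/d)$ in total variation of some $g\in\mathcal P$.

Let $\beta^\circ\sim g^{\otimes d}$. Because also $dh^2\to0$, the laws of
$$(\operatorname{supp}\beta,\ \Sigma^{1/2}\beta+t_1\xi)\quad\text{and}\quad(\operatorname{supp}\beta^\circ,\ \Sigma^{1/2}\beta^\circ+t_2\xi)\tag{S4}$$
differ by $o(1)$ in total variation, uniformly over $t_1,t_2\ge\tau/2$ with $|t_1-t_2|\le h$.

Condition on a value $\hat\tau\le2\tau$. This event has probability tending to one, and the bounds below are uniform on it. The noise in $\Sigma^{1/2}\hat\beta_1$ is white, with standard deviation $(\tau^2+\hat\tau^2/a^2)^{1/2}\to\tau$. Let $t$ be a nearest multiple of $h$, so that $t<\tau'$ eventually. By (S4), it suffices to prove the claim when the coefficients are $\beta^\circ$ and
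$$\Sigma^{1/2}\hat\beta_1=y:=\Sigma^{1/2}\beta^\circ+t\xi .$$

*A rule that is good on average.* Add uniform noise on $[0,d^{-2})^d$ to $[y]$. Given $\beta^\circ$, the result is within total variation $O(1/d)$ of $y$. Indeed, averaging a density $\varphi$ over cells of length $d^{-2}$ changes it by at most $d^{-2}\int|\varphi'|$ in $L^1$.

Now add $\mathcal N_d\{0,(\tau'^2-t^2)I\}$. By (S4), this reproduces the oracle's sufficient statistic, jointly with the support, up to $o(1)$ in total variation. Apply a nearly optimal oracle rule, and replace its selection by the empty set if it has size below $\kappa d$. We obtain a randomized function of $[y]$ with expected payoff at least $p-o(1)$.

Given $[y]$, the best set of any prescribed size is an initial segment of the ranking (2.2). Hence there is a rule $R^\circ([y])$ with expected payoff at least $p-o(1)$ that always returns such a segment, either empty or of size at least $\kappa d$.

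*From average to high probability.* Fix $\delta>0$. Let $A$ be the set of $(\beta^\circ,\xi)$ for which $R^\circ$ has payoff at least $p-\delta$ and $\max_j|\xi_j|\le\log d$. The payoff is at most one and $p$ is bounded, so $\mathbb P(A)$ is bounded away from zero.

The pairs $(\beta_j^\circ,\xi_j)$ are independent. By (F3), with probability tending to one, $(\beta^\circ,\xi)$ differs from some $(\tilde\beta,\tilde\xi)\in A$ in at most $d^{0.6}$ pairs, and also $\max_j|\xi_j|\le\log d$. In that case
$$z=[\Sigma^{1/2}\tilde\beta+t\tilde\xi]=[y+\Sigma^{1/2}(\tilde\beta-\beta^\circ)+t(\tilde\xi-\xi)]$$
has the form (2.3), with $u=\tilde\beta-\beta^\circ$. Thus $R^\circ(z)\in\mathcal L_\kappa$.

The payoff of $R^\circ(z)$ is at least $p-\delta$ under $\tilde\beta$. It changes by at most $(1+\ell/\kappa)d^{-0.4}$ under $\beta^\circ$. Since $\delta$ is arbitrary, the lemma follows. ∎

To finish the proof of Theorem 2, for a probability vector $w$ on $\mathcal L_\kappa$ put
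$$P_w=\sum_Rw_RT(R)/d,\qquad E_w=\sum_Rw_R\,\mathrm{FDP}(R).$$
The function $\ell\mapsto\max_w\{P_w-\ell(E_w-\alpha)\}$ is 1-Lipschitz, so Lemma S3 holds uniformly over $\ell\in[0,1/\alpha]$. The minimax theorem then gives a $w$ with
$$P_w-(E_w-\alpha)_+/\alpha\ge\Pi^*-\kappa-o_P(1).\tag{S5}$$

Eventually $\gamma\le\kappa$, so all sets in $\mathcal L_\kappa$ are available in Step 4. By Lemma S2, the objective of Step 4 at this $w$, divided by $d$, lies between $P_w-\theta-o_P(1)$ and $1$. Its constraint value is
$$\hat E_w\le E_w+\theta/\kappa+o_P(1).$$

Multiply $w$ by $\min(1,\alpha'/\hat E_w)$ and give the remaining mass to the empty set. The result is feasible, and the normalized objective falls by at most $(\hat E_w-\alpha')_+/\alpha'$. By (S5), the normalized optimum in Step 4 is therefore at least
$$\Pi^*-\kappa-\theta-\theta/(\kappa\alpha)-o_P(1).$$

By (S2) and $\mathcal E=o_P(d)$, the same lower bound holds for $\sum_Rw_RT(R)/d$ at the optimizing $w$. This sum lies in $[0,1]$, so taking expectations gives
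$$\limsup_d\{\Pi^*-\mathrm{Pow}_d(\tau)\}\le\kappa+\theta+\theta/(\kappa\alpha).$$
If $\theta=0$, let $\kappa\downarrow0$. If $0<\theta<\alpha$, take $\kappa=(\theta/\alpha)^{1/2}$. If $\theta\ge\alpha$, the theorem is trivial. ∎

### S3 Proof of Theorem 3

Put $A_c=\{(b,m):m=b'c\}$. We use the elementary inequality
$$\left|\frac{p_1}{n_1}-\frac{p_2}{n_2}\right|\le\frac{|p_1-p_2|+|n_1-n_2|}{n_2}\qquad(0\le p_1\le n_1,\ n_1,n_2>0).\tag{S6}$$

**Upper bound.** Fix $0<\delta<\kappa<1$. The sets $A_c$ form a Vapnik–Chervonenkis class, as do their symmetric differences. So there are $c_1,\dots,c_J$ such that every $c$ has an index $i(c)$ with $\mathbb P(A_c\triangle A_{c_{i(c)}})\le\delta$.

Draw $d$ independent copies $(b_j,m_j,x_j)$ of $(b,m,x)$. By the uniform law of large numbers, all these symmetric differences have empirical frequency at most $2\delta$, with probability tending to one. Let $p_i(b,x)=\mathbb P(A_{c_i}\mid b,x)$. Partition the $(b,x)$-space into finitely many cells, on each of which every $p_i$ varies by at most $\delta$.

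Take any valid method, and let $R(f)$ be its output on the data $(x_j+b_j'f)_{j\le d}$. We turn it into a policy. Let $u$ encode the sample and the method's randomization. If $|R(f)|<\kappa d$, set $\psi(u,f,\cdot,\cdot)=0$. Otherwise, on each cell, let $\psi$ be the fraction of that cell's sample points that belong to $R(f)$.

The set $R(f)$ depends on the sample only through the pairs $(b_j,x_j)$. Therefore
$$\sum_{j\in R(f)}\big[\mathbb 1\{(b_j,m_j)\in A_{c_i}\}-p_i(b_j,x_j)\big]$$
has mean zero and variance at most $d$. The cell frequencies also converge to their probabilities. Hence, for each $f$, outside an event of probability $o(1)$, the condition $|R(f)|\ge\kappa d$ implies
$$\Big||Q_{u,f}|-\frac{|R(f)|}d\Big|\le\delta,\qquad \sup_c\Big|Q_{u,f}(A_c)-\frac{\#\{j\in R(f):m_j=b_j'c\}}d\Big|\le5\delta .$$
Here $3\delta$ comes from replacing $A_c$ by $A_{c_{i(c)}}$, one $\delta$ from variation within cells, and one from sampling error. The $o(1)$ is uniform in $f$ and in the method.

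Now take $\beta_j=m_j-b_j'c$. The data (2.5) become $x_j+b_j'(F-c)$, and the nulls are exactly the indices with $m_j=b_j'c$. Validity and (S6) give, uniformly in $c$,
$$\mathbb E\,\frac{Q_{U,F-c}(A_c)}{|Q_{U,F-c}|}\le\alpha+6\delta/\kappa+o(1).$$

The objective of this policy is at least the method's power minus $\kappa+6\delta+o(1)$. Using the policy with probability $\alpha/\{\alpha+6\delta/\kappa+o(1)\}$, and zero otherwise, makes it feasible in (2.6). Let $d\to\infty$, then $\delta\to0$, then $\kappa\to0$. This gives $\limsup_d\Pi_d^{\rm val}\le\Pi^{\rm val}$.

**Choice of policy for Method 2.** Take a nearly optimal feasible policy. Set it to zero when $|Q_{u,f}|<2\kappa$, when $\|f\|>L$, and independently with probability $2\delta$. Call the result $\tilde\psi$, with measures $\tilde Q$. Its constraints hold at level $(1-2\delta)\alpha$. Its loss in objective is arbitrarily small for small $\kappa,\delta$ and large $L$.

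Choose a continuous policy $\psi$, vanishing for $\|f\|\ge L+1$, for which
$$\mathcal D(u,f)=\mathbb E|\psi(u,f,b,x)-\tilde\psi(u,f,b,x)|$$
has an arbitrarily small integral against $du\,df$. This is possible because continuous functions are dense in $L^1$. For every set $A$,
$$\mathbb 1(|Q|\ge\kappa)\frac{Q(A)}{|Q|}\le\frac{\tilde Q(A)}{|\tilde Q|}+\frac{\mathcal D}\kappa .$$
When $|\tilde Q|\ge2\kappa$, this follows from (S6). When $\tilde Q=0$, it follows from $|Q|\le\mathcal D$. The density of $F-c$ is at most one for every $c$, so we can arrange that
$$\sup_c\mathbb E\left\{\mathbb 1(|Q_{U,F-c}|\ge\kappa)\frac{Q_{U,F-c}(A_c)}{|Q_{U,F-c}|}\right\}\le(1-\delta)\alpha,\tag{S7}$$
with $\mathbb EQ_{U,F}(m\ne0)$ at least $\Pi^{\rm val}$ minus an arbitrarily small amount.

**Power.** Under $G$ and $H$, the law of large numbers gives $\hat F-F\to0$ in probability. Choose $\delta_d\to0$ slowly enough that Step 2 is passed with probability tending to one. By continuity of $\psi$, the lower limit of the power is at least $\mathbb EQ_{U,F}(m\ne0)-\kappa$.

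**Validity.** It suffices to consider rows $b_j$ in the support of $H$, since we may select nothing otherwise. Take $d_0=1$ for now. Suppose that the FDR exceeds $\alpha$ along a sequence of fixed pairs $(B,\beta)$ with $d\to\infty$. Then Step 2 is passed with probability at least $\alpha$, so the empirical law of the $b_j$ converges to $H$.

Put
$$c_d=-\Omega^{-1}d^{-1}\sum_jb_j(\beta_j-\mathbb Em),\qquad m_j=\beta_j+b_j'c_d .$$
Boundedness of the loadings gives
$$\hat F=F-c_d+o_P(1),\qquad \max_j|\hat x_j-m_j-\sigma\varepsilon_j|=o_P(1).$$

At each $(s,t)$, the empirical characteristic function of $(b_j,\hat x_j)$ therefore equals that of $(b_j,m_j)$ times $e^{-\sigma^2t^2/2}$, up to $o_P(1)$. The empirical characteristic function of $(b_j,m_j)$ is nonrandom, and Step 2 is passed with probability at least $\alpha$. So it converges pointwise to the characteristic function of $H\otimes G$. By Lévy's theorem, the empirical law of $(b_j,m_j)$ converges to $H\otimes G$.

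If $\|c_d\|\to\infty$ along a subsequence, then $\|\hat F\|>L+1$ and nothing is selected, with probability tending to one. This contradicts $\mathrm{FDR}>\alpha$. We may thus assume that $c_d\to c$.

Every null has $m_j=b_j'c_d$. For each fixed $\iota>0$, all nulls therefore eventually satisfy $|m_j-b_j'c|\le\iota$. Given $(U,F)$, continuity of $\psi$ and the portmanteau theorem show that the marked set $R$ satisfies
$$|R|/d=|Q_{U,F-c}|+o_P(1),\qquad V(R)/d\le Q_{U,F-c}(|m-b'c|\le\iota)+o_P(1).$$

Apply Fatou's lemma and let $\iota\downarrow0$. The upper limit of the FDR is at most the left side of (S7), which is less than $\alpha$. This is a contradiction.

Hence the FDR is at most $\alpha$ for all $B$ and $\beta$ once $d$ is at least some $d_0$. With this $d_0$, Method 2 is valid for every $d$. It follows that $\liminf_d\Pi_d^{\rm val}\ge\Pi^{\rm val}$. ∎
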